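\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{fullpage,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\CVX}{CVX}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cov}{cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\CR}{\mathbf{C}}

\title{The Size and Shape of Confidence Regions for Maximin Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximin effects summarize what linear regressions in $G$ groups of data have in common. \citet{rmb} describe their uncertainty by an ellipsoid around the magging estimator. We ask which shapes a confidence region can have if it must cover uniformly in the regression vectors. With $n$ observations per group, $p$ predictors, noise level $\sigma$ and an effect of norm at most $R$, the smallest possible diameter is asymptotically $(2R\sigma d)^{1/2}n^{-1/4}$, where $d$ is Bechhofer's constant for selecting the best of $G$ normal means. This holds at confidence levels of at least 95\%, both for $G\le p$ and for $G\to\infty$. Every region symmetric about the magging estimator needs four times as many observations. For $G\to\infty$ we determine the best coverage of every fixed shape. The shapes that can be used at all levels are exactly the universal covers, in the sense of Lebesgue, of $(p-1)$-dimensional sets.
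\end{abstract}

\section{Introduction}
When data come from several groups with different regression vectors, one is often interested only in the effects that all groups share. The maximin effect of \citet{maximin} makes this precise, and magging \citep{magging} estimates it from the groupwise fits. \citet{rmb} proved that magging is asymptotically normal at regular configurations of the regression vectors and obtained a confidence ellipsoid around it. The normal approximation breaks down when groups are similar or weights are close to zero. \citet{guo} gave sampling-based intervals for such situations, and \citet{cgdro} carried the approach over to classification. Both papers establish intervals of parametric length under their assumptions. For the estimation error there are also general upper bounds of order $n^{-1/4}$, up to logarithmic factors (\citealp[Theorem~3]{maximin}; \citealp[Proposition~1]{cgdro}).

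These results do not say how small a uniformly valid region can be. Nor do they address whether an ellipsoid around the magging estimator, once suitably enlarged, is the right kind of region. We study these two questions here.

\subsection{Model and notation}
We use Scenario~1 of \citet{rmb}. In the known groups $g=1,\dots,G$ we observe
\[
Y_g=\X_g b_g^0+\varepsilon_g,\qquad \varepsilon_g\sim\mathcal N_n(0,\sigma^2\mathrm{Id}_n).
\]
The rows of the $n\times p$ matrices $\X_g$ are i.i.d.\ from a fixed distribution with finite fourth moments and positive definite Gram matrix $\Sigma^0$. The noise vectors are independent of each other and of the design. The dimension $p\ge2$ is fixed and $\sigma>0$ is known. As $n\to\infty$ we consider two regimes, and a statement that names neither holds in both.

\paragraph{Fixed groups.} The number $G\ge2$ does not depend on $n$.
\paragraph{Many groups.} We have $G\to\infty$ and $\log G=o(n)$.

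\medskip
Write $\langle x,y\rangle_\Sigma=x^t\Sigma y$, with norm $\|\cdot\|_\Sigma$. Inner products and norms without a subscript refer to $\Sigma^0$, and so do diameters, balls and congruence. Let $B^0=(b^0_1,\dots,b^0_G)$, let $\hat B=(\hat b_1,\dots,\hat b_G)$ collect the least squares estimators, and put $\hat\Sigma=(nG)^{-1}\sum_g\X_g^t\X_g$. The simplex of weight vectors in $\R^G$ is $C_G$, and $\CVX(B)=\{Ba:a\in C_G\}$.

\subsection{Maximin effect and honest regions}
For $M_\Sigma(B)=\argmin_{b\in\CVX(B)}\|b\|_\Sigma$, the maximin effect is $M^0=M_{\Sigma^0}(B^0)$ and the magging estimator is $\hat M=M_{\hat\Sigma}(\hat B)$. The point $m=M_\Sigma(B)$ is characterized by
\begin{equation}\label{kkt}
m\in\CVX(B)\qquad\text{and}\qquad \max_g\,\langle m,m-b_g\rangle_\Sigma\le0 .
\end{equation}
Fix $R>0$ and let $\Theta_R=\{B^0:\|M^0\|\le R\}$. No other restriction is placed on the regression vectors.

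\begin{definition}
A sequence of possibly randomized closed regions $\mathcal C\subset\R^p$ is \emph{honest} at level $1-\alpha$ if $\liminf_n\inf_{\Theta_R}\PP[M^0\in\mathcal C]\ge1-\alpha$. It has \emph{diameter at most} $D_n$ if $\inf_{\Theta_R}\PP[\diam\mathcal C\le D_n]\to1$.
\end{definition}

Nothing is gained by excluding a null set of irregular configurations. Both $M^0$ and, in total variation, the law of the data are continuous in $B^0$. By Fatou's lemma, honesty on a dense subset of $\Theta_R$ therefore implies honesty on $\Theta_R$.

\subsection{Novel contribution and organization of the paper}
In Section~\ref{theory} we construct an honest region and prove that its diameter is minimax, including the constant, for $G\le p$ and for many groups. We find the exact cost of centring at $\hat M$. For many groups, we reduce the question of which shapes are possible to a classical covering problem. To our knowledge, neither these constants nor the connection with selection and covering problems has been described before.

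Several ingredients have precedents. Confidence sets that invert optimality conditions such as \eqref{kkt} appear in \citet{hsieh} and \citet{canen}. The union over plausible Gram matrices comes from the relaxation approach of \citet{rmb}. The lower bounds use the Bayes argument of selection theory \citep{bahadur} and the truncated second moment method \citep{ingster}. Centres of smallest enclosing balls and Jung's constant are familiar from optimal recovery; see for example \citet{filmus}.

Section~\ref{examples} gives examples, and Section~\ref{discussion} describes the limits of the results. All proofs are in the appendix.

\section{Honest confidence regions for maximin effects}\label{theory}
Let $N_1,\dots,N_G$ be independent standard normal variables, with density $\phi$ and distribution function $\Phi$. For $d\ge0$ put
\[
\psi_G(d)=\PP\big[N_1-\min_gN_g\le d\big]=\int\Phi(x+d)^{G-1}\phi(x)\,dx .
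\]
The solution $d_{G,\alpha}$ of $\psi_G(d)=1-\alpha$ is the constant of \citet{bechhofer}. It is the margin by which one of $G$ unit-variance normal means must lead in order to be selected with probability $1-\alpha$. We assume $0<\alpha\le0.05$ throughout and define
\[
\rho_n=\frac{\sigma d_{G,\alpha}}{\sqrt n},\qquad \delta_n=\sqrt{2R\rho_n}.
\]
To see why this scale appears, place the regression vectors on the sphere of radius $R$, at small mutual distances of at most $\delta$. Pulling any one of them inwards by $\delta^2/(2R)$ makes it the maximin effect. Locating $M^0$ then amounts to finding the group that was moved.

\subsection{Construction and coverage}
Choose $r=r_n\to\infty$ with $r=o(n^{1/4})$. Put $\kappa=1+r/\sqrt n$ and
\[
\mathcal R_\Sigma=\{\Sigma:\kappa^{-1}\hat\Sigma\preceq\Sigma\preceq\kappa\hat\Sigma\},\qquad
\hat s^2=\kappa\sigma^2\max_g\lambda_{\max}\big(\hat\Sigma(\X_g^t\X_g)^{-1}\big).
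\]
Let $\CR(d)$ be the set of $m\in\R^p$ for which there are $\Sigma\in\mathcal R_\Sigma$ and $y\in\CVX(\hat B)$ with
\begin{equation}\label{region}
\|m-y\|_\Sigma\le\hat s r\qquad\text{and}\qquad
\max_g\,\langle m,y-\hat b_g\rangle_\Sigma\le\hat s d\,\|m\|_\Sigma .
\end{equation}
If some $\X_g$ has rank below $p$, put $\CR(d)=\R^p$. Our region is $\CR=\CR(d_{G,\alpha})$. It contains $\hat M$, and its construction uses neither $R$ nor $\Sigma^0$.

\begin{theorem}\label{coverage}
\begin{enumerate}[(a)]
\item For all $n$ and $B^0$,
\[
\PP[M^0\in\CR]\ge1-\alpha-\PP[\chi^2_p>r^2]-\PP[\Sigma^0\notin\mathcal R_\Sigma].
\]
The last two terms tend to zero, so $\CR$ is honest.
\item For every $c>1$, the region $\CR$ has diameter at most $c\,\delta_n$.
\item Let $G$ and $B^0$ be fixed. Suppose that $M^0=B^0a$ for some $a\in C_G$ with $a_g>0$ whenever $\langle M^0,b_g^0-M^0\rangle=0$. Then $\diam\CR=O_\PP(r/\sqrt n)$.
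\end{enumerate}
\end{theorem}

The condition in (c) follows from the assumptions of \citet[Theorem~1]{rmb}, but it does not require unique weights. Under it the region shrinks at the parametric rate, up to a factor that may grow arbitrarily slowly.

The critical value in \eqref{region} has to be valid for every possible weight vector. The next result shows that the least favourable weights are those of a single active group.

\begin{theorem}\label{gauss}
Let $Z_1,\dots,Z_G$ be independent centred normal variables with variances in $(0,1]$. For $0<\alpha\le0.05$ and every $a\in C_G$,
\[
\PP\big[a^tZ-\min_gZ_g\le d_{G,\alpha}\big]\ge1-\alpha .
\]
Equality holds if all variances are one and $a$ is a vertex of $C_G$.
\end{theorem}

Some restriction on the level is needed. For $G=2$, unit variances, $a=(1/2,1/2)$ and $\alpha=0.4$, the left hand side is $2\Phi(2\Phi^{-1}(0.6))-1<0.4$.

\subsection{Optimal size}
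\begin{theorem}\label{size}
\begin{enumerate}[(a)]
\item Suppose that $G\le p$ or that there are many groups. For $c<1$, no honest region has diameter at most $c\,\delta_n$, even if the design distribution is known.
\item The ball of radius $c\,\delta_n/\sqrt2$ around $\hat M$ is honest if $c>1$ and is not honest if $c<1$. Hence, for $c<1$, no honest region that is symmetric about $\hat M$ has diameter at most $c\sqrt2\,\delta_n$.
\end{enumerate}
\end{theorem}

In the cases of part (a), the minimax diameter is thus $\delta_n$, and $\CR$ attains it. Part (b) holds for every $G$ and applies to every ellipsoid centred at $\hat M$, however its matrix and critical value are computed. As $\delta_n$ is proportional to $n^{-1/4}$ for given $G$, a factor $\sqrt2$ in diameter is a factor four in sample size.

\subsection{Possible shapes}
We now prescribe a nonempty compact set $K\subset\R^p$ and let the data choose only its position and orientation. Put
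\[
\cov_n(K)=\sup_{\hat K}\,\inf_{\Theta_R}\PP[M^0\in\hat K],
\]
where $\hat K$ ranges over the randomized rules that return a congruent copy of $\delta_nK$. Since congruence refers to $\Sigma^0$, these rules may use $\Sigma^0$.

A \emph{flat unit set} is a subset of a hyperplane of $\R^p$ with diameter at most one. Define the purely geometric quantity
\[
\cov(K)=\inf_\mu\,\max\{\mu(K'):K'\text{ congruent to }K\},
\]
where $\mu$ ranges over the probability measures on finite flat unit sets. Let $K^\eta$ denote the closed $\eta$-neighbourhood of $K$.

\begin{theorem}\label{shape}
Suppose that there are many groups. For every $\eta>0$,
\[
\limsup_{n\to\infty}\cov_n(K)\le\cov(K)\le\liminf_{n\to\infty}\cov_n(K^\eta),
\]
and $\cov(K^\eta)\downarrow\cov(K)$ as $\eta\downarrow0$. Moreover, $\cov(K)=1$ if and only if $K$ contains a congruent copy of every flat unit set.
\end{theorem}

Up to an arbitrarily small thickening, $\cov(K)$ is therefore the best uniform coverage that the shape $K$ can have. For $K\subset\R^{p-1}$ the last condition says that $K$ is a universal cover in the sense of Lebesgue \citep[see][]{pal}. For balls, the covering problem was solved by \citet{jung}. Write $J_k=\sqrt{(k-1)/(2k)}$.

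\begin{corollary}\label{balls}
Suppose that there are many groups, and let $\tilde M$ be the centre of the smallest $\|\cdot\|_{\hat\Sigma}$-ball that contains $\CR$. The ball of radius $cJ_p\delta_n$ around $\tilde M$ is honest for $c>1$. If $2\le k\le p$, $\alpha<1/k$ and $c<1$, then no ball of radius $cJ_k\delta_n$ is honest, whatever estimator is used as its centre.
\end{corollary}

For $\alpha<1/p$, the estimator $\tilde M$ thus has the minimax error quantile $J_p\delta_n$. Relative to it, magging has efficiency $(1-1/p)^2$ in terms of sample size. Taking $k=3$ shows that for $p\ge3$ no ellipsoid attains the optimal diameter, wherever it is centred.

\section{Examples}\label{examples}
Table~\ref{tab} evaluates the formulas above for many groups. For $G=2,3,5,10$ and 95\% confidence, Bechhofer's constant is $2.33$, $2.71$, $3.06$, $3.42$. If $G\le p$, a small prescribed diameter $D$ requires asymptotically $4R^2\sigma^2d_{G,\alpha}^2/D^4$ observations per group.

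\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
 & diameter & \multicolumn{4}{c}{relative sample size}\\
class of regions & divided by $\delta_n$ & $p=2$ & $3$ & $5$ & $10$\\
\hline
arbitrary & $1$ & 1 & 1 & 1 & 1\\
ellipsoids with any centre & $\sqrt{2-2/p}$ & 1 & 1.78 & 2.56 & 3.24\\
ellipsoids centred at $\hat M$ & $\sqrt2$ & 4 & 4 & 4 & 4\\
\hline
\end{tabular}
\caption{The best honest 95\% regions in three classes, for many groups and $p<20$.}\label{tab}
\end{table}

For $p=3$, finding the convex planar shape of least area with $\cov(K)=1$ is precisely Lebesgue's universal covering problem. The regular hexagon of width one is a universal cover \citep{pal} and has area $\sqrt3/2\approx0.87$. An ellipse of area below $\pi/3\approx1.05$ contains no equilateral triangle of side one, so it has $\cov(K)\le2/3$. A slightly thickened hexagon can thus be honest at every level, whereas a slightly thickened ellipse of the same area cannot reach 67\% coverage.

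The simulations of \citet{rmb} use $\Sigma^0=\mathrm{Id}$ with $b_g^0=e_g$, with $b_g^0=e_1+z_ge_2$ for nonzero $z_g$, and with $b_g^0=e_1$. The last two designs violate the assumptions of their theorem. All three satisfy the condition of Theorem~\ref{coverage}(c).

\section{Discussion}\label{discussion}
In the worst case, locating a maximin effect is a selection problem among nearly tied groups. With many groups, the candidates can form any finite flat set of diameter below $\delta_n$, which is why the ellipsoid loses its special role. These are statements about uniform coverage. At a fixed regular configuration, the Wald ellipsoid remains asymptotically exact and can be smaller than $\CR$.

Two cases remain open. For fixed $G>p$ we only know that the minimax diameter lies between the values of $\delta_n$ computed with $d_{p,\alpha}$ and with $d_{G,\alpha}$; the lower value follows from the proof of Theorem~\ref{size}(a) by never moving the surplus groups. We also do not know the largest $\alpha$ for which Theorem~\ref{gauss} holds.

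\section{Appendix}
We first list conventions and classical facts. We then prove the Gaussian inequality, the properties of $\CR$, the lower bounds and the results on shapes, in this order. Each lemma is stated after the proof that first needs it.

\subsection{Definitions and formulas}\label{defs}
Replacing $\X_g$ by $\X_g(\Sigma^0)^{-1/2}$ and $b_g^0$ by $(\Sigma^0)^{1/2}b_g^0$ transforms $M^0$, $\hat M$ and $\CR$ in the same way as $b_g^0$. We may thus assume $\Sigma^0=\mathrm{Id}$. Given a design of full rank, the errors $\Delta_g=\hat b_g-b_g^0$ are independent with law $\mathcal N(0,\sigma^2(\X_g^t\X_g)^{-1})$.

\paragraph{Ehrhard's inequality \citep{ehrhard}.} Let $\gamma$ be a nondegenerate Gaussian measure, $A,A'$ convex sets and $\lambda\in[0,1]$. If $\gamma(A)\ge\Phi(y)$ and $\gamma(A')\ge\Phi(y')$ for real $y,y'$, then
\[
\gamma\big(\lambda A+(1-\lambda)A'\big)\ge\Phi\big(\lambda y+(1-\lambda)y'\big).
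\]

\paragraph{Jung's theorem \citep{jung}.} Every subset of $\R^{k-1}$ of diameter at most one lies in a ball of radius $J_k$. The $k$ vertices of a regular simplex of side one lie in no smaller ball.

\paragraph{Growth of $d_{G,\alpha}$.} A union bound gives $d_{G,\alpha}\le\sqrt{2\log(2G/\alpha)}+\sqrt{2\log(2/\alpha)}$, and $\max_gN_g/\sqrt{2\log G}\to1$ in probability. Hence $d_{G,\alpha}\sim\sqrt{2\log G}$ as $G\to\infty$, both for fixed $\alpha$ and for $\alpha=1/\log G$.

\subsection{Proof of Theorem \ref{gauss}}
\begin{proof}
Let $\Psi(a,d)=\PP[a^tN-\min_gN_g\le d]$. This function is continuous on $C_G\times(0,\infty)$, and $\min_a\Psi(a,d)\to1$ as $d\to\infty$. Put $z_0=1.64$, so that $\Phi(z_0)<0.95$, and fix $\theta\in(\Phi(z_0),0.95)$.

Let $d^*$ be the smallest $d\ge d_{G,\alpha}$ with $\min_a\Psi(a,d)\ge\theta$. By Lemma~\ref{concave}, the function $\Psi(\cdot,d^*)$ is concave and so has its minimum at a vertex. Thus
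\[
\min_a\Psi(a,d^*)=\psi_G(d^*)\ge1-\alpha>\theta .
\]
By continuity and the minimality of $d^*$, this forces $d^*=d_{G,\alpha}$. The theorem follows for unit variances.

In general, write $N=Z+Z'$ with $Z'$ centred Gaussian and independent of $Z$. The set $A=\{z:a^tz-\min_gz_g\le d_{G,\alpha}\}$ is closed and convex, has interior points and is not all of $\R^G$. So $q(w)=\Phi^{-1}(\PP[Z+w\in A])$ is finite, and it is concave by Ehrhard's inequality. Hence $q(w)\le q(0)+u^tw$ for some $u$, and
\[
1-\alpha\le\EE\,\Phi(q(Z'))\le\EE\,\Phi\big(q(0)+u^tZ'\big)=\Phi\Big(\frac{q(0)}{\sqrt{1+\operatorname{Var}(u^tZ')}}\Big).
\]
As $1-\alpha>1/2$, we obtain $q(0)>0$ and then $\PP[Z\in A]=\Phi(q(0))\ge1-\alpha$.
\end{proof}

The last step resembles the treatment of sections of asymmetric convex bodies in \citet{dadush}. In the next lemma, the idea of integrating along rays and using convexity of the reciprocal exit point comes from the theory of chance constraints \citep{henrion,ackooij}. We first symmetrize to the plane, which makes the threshold independent of $G$. We then use rays that avoid the origin, since polar coordinates would only give the threshold $\Phi(\sqrt3)>0.95$.

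\begin{lemma}\label{concave}
If $\Psi(a,d)>\Phi(z_0)$ for all $a\in C_G$, then $\Psi(\cdot,d)$ is concave on $C_G$.
\end{lemma}
\begin{proof}
Consider a segment $\{a+\tau v:\tau\in I\}$ in $C_G$ with $\|v\|_2=1$.

\textbf{Step 1: reduction to the plane.} The function $T(z)=a^tz-\min_gz_g-d$ is convex. With $W$ standard normal on $v^\perp$, define
\[
\Omega=\big\{(x,y,t)\in\R^3:\Phi(y)\le\PP[T(xv+W)+t\le0]\big\}.
\]
The set $\{(x,t,w):T(xv+w)+t\le0\}$ is convex. Ehrhard's inequality, applied to its sections at fixed $(x,t)$, shows that $\Omega$ is convex. Hence so is
\[
D_\tau=\{(x,y):(x,y,\tau x)\in\Omega\}.
\]
If $\gamma_2$ is the standard Gaussian measure on the plane, then
\[
\gamma_2(D_\tau)=\int\PP[T(xv+W)+\tau x\le0]\,\phi(x)\,dx=\Psi(a+\tau v,d).
\]
A convex set that misses a point of norm at most $z_0$ lies in a half-plane of measure at most $\Phi(z_0)$. So $D_\tau$ contains the centred disc of radius $z_0$. It is also stable under decreasing $y$. For all $\tau\in I$ it therefore contains
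\[
S=\Big\{(x,y):|x|\le z_0,\ y\le\sqrt{z_0^2-x^2}\Big\}.
\]
We show that $\tau\mapsto\gamma_2(\{x>0\}\setminus D_\tau)$ is convex. The half-plane $\{x<0\}$ is treated in the same way after reflecting $\Omega$ by $(x,y,t)\mapsto(-x,y,-t)$.

\textbf{Step 2: integration along rays.} For $k>0$ let
\[
y_k(x)=kx-\frac14-\frac1{4k},\qquad f_k(x)=\Big(x+\frac1{4k^2}\Big)\phi(x)\,\phi(y_k(x)).
\]
For each $x>0$, the map $k\mapsto y_k(x)$ is an increasing bijection from $(0,\infty)$ to $\R$. In the coordinates $(x,k)$, the measure $\gamma_2$ has density $f_k(x)$.

The ray $\{(x,y_k(x)):x>0\}$ starts inside $S$ and leaves $S$ at some abscissa $u_k^0>0$. By convexity it meets $D_\tau$ in an initial segment, which ends at an abscissa $u_k(\tau)\in[u_k^0,\infty]$. Therefore
\[
\gamma_2(\{x>0\}\setminus D_\tau)=\int_0^\infty h_k\big(1/u_k(\tau)\big)\,dk,\qquad
h_k(s)=\int_{1/s}^\infty f_k(x)\,dx,\quad h_k(0)=0 .
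\]
The function $1/u_k$ is convex on $I$. Indeed, let $(x,y_k(x),\tau x)$ and $(x',y_k(x'),\tau'x')$ lie in $\Omega$, with $x,x'>0$, and put $1/x''=\lambda/x+(1-\lambda)/x'$. Their convex combination with weights $\lambda x''/x$ and $(1-\lambda)x''/x'$ is
\[
\big(x'',\,y_k(x''),\,(\lambda\tau+(1-\lambda)\tau')x''\big)\in\Omega .
\]
Since $h_k$ is increasing, it remains to show that $h_k$ is convex on $[0,1/u_k^0]$. We have $h_k'(1/x)=x^2f_k(x)$. So it suffices to prove, with $y=y_k(x)$, that
\[
\Lambda:=-\frac{d}{dx}\log\big(x^2f_k(x)\big)=x+ky-\frac2x-\frac{4k^2}{4k^2x+1}\ \ge\ 0\qquad\text{whenever }(x,y)\notin S .
\]

\textbf{Step 3: the case $x\ge z_0$.} Using $4k^2x+1\ge4k\sqrt x$ and then minimizing over $k$, we get
\[
\Lambda\ge x-\frac2x-\frac14+k^2x-k\Big(\frac14+\frac1{\sqrt x}\Big)
\ge x-\frac2x-\frac14-\frac1{4x}\Big(\frac14+\frac1{\sqrt x}\Big)^2 .
\]
The right hand side increases in $x$. At $x=1.64$ it exceeds $0.170-0.163>0$.

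\textbf{Step 4: the case $0<x<z_0$.} Here $y>0$ and $x^2+y^2>z_0^2$, so also $x+y>z_0$. The definition of $y_k$ gives
\[
kxy=y^2+\frac y4+\frac y{4k},\qquad \frac y{4k}=\frac x4-\frac1{16k}-\frac1{16k^2},
\]
and hence
\[
x\Lambda=x^2+y^2+\frac{x+y}4-3-\frac1{16k}-\frac1{16k^2}+\frac1{4k^2x+1}.
\]
From $y>0$ we get $4k^2x>1$, so the last term exceeds $1/(8z_0k^2)>3/(40k^2)$. As $z_0^2+z_0/4-3=0.0996$, we conclude that
\[
x\Lambda\ge0.0996-\frac1{16k}+\frac1{80k^2}\ge0.0996-\frac5{64}>0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{coverage}}
\begin{proof}
\textbf{Part (a).} Condition on a design of full rank with $\Sigma^0\in\mathcal R_\Sigma$. Each $\Delta_g$ then has covariance at most $\hat s^2\,\mathrm{Id}$. Choose $a\in C_G$ with $M^0=B^0a$, and take $\Sigma=\Sigma^0$ and $y=\hat Ba$ in \eqref{region}. The vector $y-M^0=\sum_ga_g\Delta_g$ also has covariance at most $\hat s^2\,\mathrm{Id}$. So the first condition fails for $m=M^0$ with probability at most $\PP[\chi_p^2>r^2]$.

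The second condition is trivial if $M^0=0$. Otherwise put $Z_g=\langle M^0,\Delta_g\rangle/(\hat s\|M^0\|)$. By \eqref{kkt},
\[
\langle M^0,y-\hat b_g\rangle\le\hat s\,\|M^0\|\,(a^tZ-Z_g).
\]
By Theorem~\ref{gauss}, the second condition fails with probability at most $\alpha$. This proves the bound, and Lemma~\ref{design} gives honesty.

\textbf{Part (b).} This is Lemma~\ref{geometry}(i).

\textbf{Part (c).} Let $A=\{g:\langle M^0,b_g^0-M^0\rangle=0\}$. By \eqref{kkt} and the assumption, $A$ is exactly the support of $a$. On the closed cone generated by the vectors $b_g^0-M^0$, consider
\[
F(h)=\langle M^0,h\rangle+\max_{g\in A}\,\langle h,M^0-b_g^0\rangle .
\]
The first term is nonnegative, and it vanishes only if $h$ lies in the span of $\{b_g^0-M^0:g\in A\}$. The numbers in the maximum have $a$-weighted mean zero. So the second term is nonnegative, and it vanishes only if $h$ is orthogonal to that span. By compactness and homogeneity, $F(h)\ge c_0\|h\|$ on the cone for some $c_0>0$. Expanding the inner product now gives
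\[
\max_g\,\langle x,x-b_g^0\rangle\ge F(x-M^0)\ge c_0\|x-M^0\|\qquad\text{for }x\in\CVX(B^0).
\]
Let $m\in\CR$, with $y=\hat Bw$ in \eqref{region}, and put $x=B^0w$. By Lemma~\ref{design} and \eqref{region}, both $\|m-x\|$ and the left hand side above are $O_\PP(r/\sqrt n)$, uniformly in $m$. The claim follows.
\end{proof}

\begin{lemma}\label{design}
With probability tending to one, all $\X_g$ have rank $p$ and $\Sigma^0\in\mathcal R_\Sigma$. Furthermore,
\[
\zeta:=\sup_{\Sigma\in\mathcal R_\Sigma}\|\Sigma-\mathrm{Id}\|_{\mathrm{op}}=O_\PP\Big(\frac r{\sqrt n}\Big),\qquad
\hat s\le(1+o_\PP(1))\frac{\sigma}{\sqrt n},\qquad \max_g\|\Delta_g\|=O_\PP(\rho_n).
\]
None of these quantities depends on $B^0$.
\end{lemma}
\begin{proof}
Chebyshev's inequality gives $\hat\Sigma-\mathrm{Id}=O_\PP(n^{-1/2})$, which proves the claims on $\mathcal R_\Sigma$. Given $\eta>0$, choose $L$ so that a row $x$ of the design satisfies $\EE[x^tx\,1\{\|x\|\le L\}]\succeq(1-\eta)\mathrm{Id}$. Dropping the longer rows can only decrease $\X_g^t\X_g$. Hoeffding's inequality for each entry then shows that $\X_g^t\X_g/n\succeq(1-2\eta)\mathrm{Id}$, except with probability at most $2p^2e^{-c_\eta n}$ for some $c_\eta>0$. As $\log G=o(n)$, a union bound gives the claims on the rank and on $\hat s$. The last claim is the usual bound for a maximum of Gaussian variables, because $d_{G,\alpha}$ is of order $\sqrt{\log G}$.
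\end{proof}

\begin{lemma}\label{geometry}
Let $d=d_n$ satisfy $d/d_{G,\alpha}\to1$. Uniformly over $\Theta_R$,
\begin{enumerate}[(i)]
\item $\diam\CR(d)\le(1+o_\PP(1))\,\delta_n$;
\item $\CR(d)$ lies within $(1+o_\PP(1))\,\delta_n/\sqrt2$ of $\hat M$;
\item $\CR(d)$ lies within $o_\PP(\delta_n)$ of a hyperplane.
\end{enumerate}
\end{lemma}
\begin{proof}
As $\delta_n$ is at least of order $n^{-1/4}$, Lemma~\ref{design} shows that $\zeta$ and $\hat sr$ are $o_\PP(\delta_n)$. Also $\hat sd\le(1+o_\PP(1))\rho_n$ and $\rho_n=o(\delta_n)$. We work on the event $\zeta\le1/2$. If $m$ and $y$ satisfy \eqref{region}, then $\|m-y\|\le2\hat sr$ and
\begin{equation}\label{basic}
\langle m,y-y'\rangle\le\|m\|\big\{(1+\zeta)\hat sd+\zeta\|y-y'\|\big\}\qquad\text{for all }y'\in\CVX(\hat B).
\end{equation}
Take first $y'=\hat Ba$, where $B^0a=M^0$, so that $\|y'\|\le R+o_\PP(1)$. Writing $\|m\|^2=\langle m,m-y\rangle+\langle m,y-y'\rangle+\langle m,y'\rangle$ gives $\|m\|\le R+o_\PP(1)$, uniformly in $m$.

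Now let $m',y'$ be a second such pair and put $w=\|y-y'\|$. Adding the two versions of \eqref{basic} gives
\[
w^2-4\hat sr\,w\le\langle m-m',y-y'\rangle\le(1+o_\PP(1))\,2R\rho_n+o_\PP(\delta_n)\,w .
\]
Hence $w\le(1+o_\PP(1))\delta_n$, which proves (i).

By \eqref{kkt}, the pair $m'=y'=\hat M$ satisfies \eqref{region} with $\Sigma=\hat\Sigma$ and with $0$ in place of $d$. The same computation then has $R\rho_n$ in place of $2R\rho_n$, which proves (ii).

For (iii), let $m$ be a point of largest norm in the compact set $\CR(d)$. We may assume $m\ne0$. For every $m'\in\CR(d)$, inequality \eqref{basic} gives
\[
0\le\Big\langle \frac m{\|m\|},m-m'\Big\rangle\le4\hat sr+(1+\zeta)\hat sd+\zeta w=o_\PP(\delta_n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{size}}\label{lower}
We use the following configurations. Let $\{v_1,\dots,v_k\}$ be a flat unit set, moved so that it is orthogonal to $e_1$, and let $0<c<1$. For large $n$ put
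\[
x_i=c\,\delta_nv_i+\big(R^2-c^2\delta_n^2\|v_i\|^2\big)^{1/2}e_1,\qquad t=\frac{c\rho_n}R .
\]
Then $\|x_i\|=R$ and $(x_i-Re_1)/\delta_n\to cv_i$. Since $c^2<c$, we have for large $n$ and all $i,j$
\begin{equation}\label{halfspace}
\langle x_i,(1+t)x_j\rangle\ge(1+t)\big\{R^2-(c^2+o(1))R\rho_n\big\}\ge R^2 .
\end{equation}
Split the groups into $k$ blocks whose sizes differ by at most one. Under $\PP_0$, all groups in block $j$ have regression vector $(1+t)x_j$. For $g$ in block $i$, obtain $\PP_g$ by changing only the vector of group $g$, to $x_i$. By \eqref{kkt} and \eqref{halfspace}, the maximin effect under $\PP_g$ is $x_i$, so this configuration lies in $\Theta_R$. Let $\bar\PP_i$ be the average of $\PP_g$ over block $i$. The likelihood ratios are
\begin{equation}\label{lr}
L_g=\frac{d\PP_g}{d\PP_0}=\exp\Big(\lambda_gN_g-\frac{\lambda_g^2}2\Big),\qquad
\lambda_g=\frac{t\|\X_gx_i\|_2}\sigma=(c+o_\PP(1))\,d_{G,\alpha}.
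\end{equation}
Under $\PP_0$, the $N_g$ are independent standard normal variables given the design.

\begin{proof}
\textbf{Part (a).} Suppose that $\mathcal C$ is honest with diameter at most $c'\delta_n$, where $c'<c<1$. Take the $v_i$ at mutual distance one, which is possible for $k\le p$. For large $n$, the events
\[
E_i=\{x_i\in\mathcal C,\ \diam\mathcal C\le c'\delta_n\}
\]
are disjoint, and $\liminf_n\bar\PP_i[E_i]\ge1-\alpha$.

If $G\le p$, take $k=G$ and put $\lambda=c\,d_{G,\alpha}$. By \eqref{lr} and Scheff\'e's lemma,
\[
\frac1G\sum_i\bar\PP_i[E_i]\le\frac1G\,\EE_0\max_gL_g\ \longrightarrow\ 
\EE\big[e^{\lambda N_1-\lambda^2/2}\,1\{N_1=\max_gN_g\}\big]=\psi_G(\lambda)<1-\alpha,
\]
a contradiction. For many groups take $k=2$. Lemma~\ref{hidden} gives $\bar\PP_1[E_1]+\bar\PP_2[E_2]\le1+o(1)$, again a contradiction.

\textbf{Part (b).} For $c>1$, honesty follows from Theorem~\ref{coverage}(a) and Lemma~\ref{geometry}(ii).

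For $0<c<1$ put $\ell=c\,\delta_n/\sqrt2$, so that $\ell^2=c^2R\rho_n$. Let $b_1^0=Re_1$ and $b_g^0=Re_1+\ell e_2$ for $g\ge2$. Then $M^0=Re_1$. Let $w$ be the total weight that magging gives to the groups $g\ge2$. By Lemma~\ref{design}, $\hat M=Re_1+w\ell e_2+O_\PP(\rho_n)$. Since $\hat\Sigma-\mathrm{Id}=O_\PP(n^{-1/2})$, we have uniformly in $g\ge2$
\[
\langle\hat M,\hat b_g-\hat b_1\rangle_{\hat\Sigma}=w\ell^2+R\,e_1^t(\Delta_g-\Delta_1)+o_\PP(\rho_n).
\]
If $w<1$, the left hand side is nonnegative, because weight can be moved from group $1$ to group $g$. So $w<1$ implies
\begin{equation}\label{event}
\max_{g\ge2}\,e_1^t(\Delta_1-\Delta_g)\le(c^2+o_\PP(1))\,\rho_n .
\end{equation}
Given the design, the variables $\sqrt n\,e_1^t\Delta_g/\sigma$ are independent and centred normal. Their variances are identically distributed and tend to one in probability. For fixed $G$, the probability of \eqref{event} therefore tends to $\psi_G(c^2d_{G,\alpha})<1-\alpha$.

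For many groups, Markov's inequality shows that at least half of these variances exceed $c^2$, with probability tending to one. As $e_1^t\Delta_1=o_\PP(\rho_n)$, the left hand side of \eqref{event} is then at least $(c-o_\PP(1))\rho_n$. So the probability of \eqref{event} tends to zero.

In both regimes, $\liminf_n\PP[w=1]>\alpha$. On the event $w=1$ we have $\|\hat M-M^0\|=(1+o_\PP(1))\ell$. As $c<1$ was arbitrary, this proves the claim on balls. Finally, a region of diameter $D$ that is symmetric about $\hat M$ lies in the ball of radius $D/2$ around $\hat M$.
\end{proof}

\begin{lemma}\label{hidden}
For many groups and fixed $k$, the total variation distance between $\bar\PP_i$ and $\PP_0$ tends to zero.
\end{lemma}
\begin{proof}
Let $G_i$ be the size of block $i$, so that $\log G_i\sim\log G$. Under $\PP_0$, the $L_g$ in this block are i.i.d.\ with mean one. Put $\tilde L_g=L_g1\{L_g\le G_i^{\,c}\}$. Under $\PP_g$, equation \eqref{lr} gives $\log L_g=(c^2+o_\PP(1))\log G_i$. Hence
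\[
\EE_0[L_g-\tilde L_g]=\PP_g[L_g>G_i^{\,c}]\to0 .
\]
The average of the $\tilde L_g$ has variance at most $G_i^{\,c-1}\to0$. So $d\bar\PP_i/d\PP_0\to1$ in $L^1(\PP_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{shape} and Corollary \ref{balls}}
\begin{proof}[Proof of Theorem~\ref{shape}]
Say that a set \emph{fits} into $K$ if it lies in a congruent copy of $K$. The isometries that map some point of a given compact set into another given compact set form a compact family. This gives the following fact.
\begin{itemize}
\item[(F)] If a finite configuration does not fit into $K$, then for small $\eta$ no sufficiently close configuration fits into $K^\eta$.
\end{itemize}
For fixed $\mu$, fact (F) shows that the maximum in the definition of $\cov$ is the same for $K$ and for $K^\eta$ with $\eta$ small. Hence $\cov(K^\eta)\downarrow\cov(K)$. Taking $\mu$ uniform shows that $\cov(K)=1$ if and only if every finite flat unit set fits into $K$. The same compactness, applied to increasing finite subsets of a countable dense subset, extends this to all flat unit sets.

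\textbf{First inequality.} Let $\mu$ have masses $\mu_i$ at $v_1,\dots,v_k$, and use the configurations of Section~\ref{lower}. For any rule $\hat K$, Lemma~\ref{hidden} gives
\[
\inf_{\Theta_R}\PP[M^0\in\hat K]\le\sum_i\mu_i\,\bar\PP_i[x_i\in\hat K]\le\EE_0\sum_i\mu_i1\{x_i\in\hat K\}+o(1),
\]
with a remainder that does not depend on the rule. Take $c$ close to one and then $n$ large. By (F), a subset of the $x_i$ can fit into $\delta_nK$ only if the corresponding $v_i$ fit into $K$. The sum inside the expectation is therefore at most $\max_{K'}\mu(K')$. Now take the infimum over $\mu$.

\textbf{Second inequality.} Use the region $\CR(d)$ with $d=d_{G,1/\log G}\sim d_{G,\alpha}$. By Theorem~\ref{coverage}(a), it contains $M^0$ with probability tending to one, uniformly in $B^0$. Project $\CR(d)/\delta_n$ on the correspondingly rescaled hyperplane of Lemma~\ref{geometry}(iii), shrink it slightly and take a finite net. By Lemma~\ref{geometry}(i), this gives a finite flat unit set $V$ with $\CR(d)/\delta_n\subset V^{\eta/2}$, with probability tending to one uniformly over $\Theta_R$. To make the choice measurable, let $V$ instead be the first member of a fixed countable dense family of such sets with $\CR(d)/\delta_n\subset V^\eta$.

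Consider the finite game in which one player picks $v\in V$, and the other picks a subset of $V$ that fits into $K$ and wins if this subset contains $v$. By the minimax theorem, the second player can win with probability at least $\cov(K)$. So there is a random copy $K'$ of $K$, with law depending only on $V$, that contains each $v\in V$ with probability at least $\cov(K)$. Put $\hat K=\delta_n(K')^\eta$, and place $\hat K$ arbitrarily if there is no such $V$. Whenever $V$ exists, each point of $\CR(d)$ lies in $\hat K$ with conditional probability at least $\cov(K)$, given the data. Hence $\cov_n(K^\eta)\ge\cov(K)-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{balls}]
By Lemma~\ref{geometry}(i) and (iii) and Jung's theorem in dimension $p-1$, the region $\CR$ lies in a ball of radius $(J_p+o_\PP(1))\delta_n$. The norms $\|\cdot\|_{\hat\Sigma}$ and $\|\cdot\|$ agree up to a factor $1+o_\PP(1)$, so such a ball can be centred at $\tilde M$. Theorem~\ref{coverage}(a) gives the first claim.

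If $K$ is a ball of radius below $J_k$, the uniform measure on the $k$ vertices of a regular simplex of side one shows that $\cov(K)\le1-1/k<1-\alpha$. Theorem~\ref{shape} gives the second claim.
\end{proof}

\end{document}
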